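\documentclass[preprint]{revtex4-1}

\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\Tr}{\mathrm{Tr}\,}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ord}{\mathcal{O}}

\begin{document}
\title{A two-replica proof of free energy equivalence for nonsparsely diluted mean-field models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give an elementary proof of a theorem of Okuyama and Ohzeki: Bernoulli dilution with diverging mean connectivity does not change the free energy of a suitably normalized $p$-body mean-field ferromagnet or spin glass with bounded spins.
Once the spin product on an edge is centered, the thermal average $y$ of its Boltzmann factor is at least one.
The logarithm of $y$ can then be replaced by $y-1$, and two replicas control the error.
No derivative of the free energy, series for the logarithm, or truncation of the couplings is needed.
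For the ferromagnet and for Gaussian couplings, the resulting error is of the order of the inverse connectivity.
\end{abstract}
\maketitle

\section{Introduction}
Fully connected models, such as the Curie--Weiss model and the Sherrington--Kirkpatrick (SK) model~\cite{SK}, are meant to describe systems in which every spin has many neighbors.
A basic test of this picture is to delete edges at random and strengthen those that remain.
Under sparse dilution, as in the Viana--Bray model~\cite{VB}, the mean connectivity stays bounded and the free energy changes.
Under nonsparse dilution the mean connectivity diverges, and the mean-field free energy should survive.

Bovier and Gayrard~\cite{BG} proved this for the Curie--Weiss model.
Okuyama and Ohzeki~\cite{OO} extended it to $p$-body ferromagnets and spin glasses with bounded discrete spins, by adapting the interpolation method of Refs.~\cite{GT,SG}.
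Their proof differentiates an interpolating pressure, integrates by parts, expands a logarithm in a double series, and compares thermal averages with and without an edge.
Gaussian couplings require a further tail estimate, because the series can diverge.

A shorter route comes from the universality of the SK free energy~\cite{Talagrand,CH,Chatterjee}.
Following Lindeberg~\cite{Lindeberg}, Chatterjee~\cite{Chatterjee} exchanged the couplings one at a time and estimated each exchange by Taylor's theorem, with bounds on three derivatives of the free energy.
Korada and Montanari~\cite{KM} applied this scheme to the diluted SK model, and it is also used in recent work~\cite{MMP}.
It carries over to the models of Ref.~\cite{OO}, and we regard it as the simplest earlier proof.
Starr and Vermesi~\cite{SV} combined the same exchange with an infinite series for the logarithm, using an identity special to Ising spins.

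In the present study, we keep Lindeberg's exchange and replace the analysis of the free energy by the inequality
\begin{equation}
0\le y-1-\log y\le (y-1)^2 \qquad (y\ge1), \label{log}
\end{equation}
which is immediate from $1-1/y\le\log y\le y-1$.
Estimating an expected logarithm through a second moment is a familiar idea, for instance for directed polymers~\cite{CSY}.
Our observation is that centering the spin product on an edge makes this estimate accurate enough.
The centering forces $y\ge1$ however large the coupling is, and it cancels the leading term of the expectation of $(y-1)^2$.
We have not found this argument in the literature.

Section II introduces the models and states the result (Theorem~\ref{main}).
Section III contains the proof, which uses none of the works cited above.
Section IV compares it with the earlier proofs.

\section{Models and result}
Fix a positive integer $p$ and an inverse temperature $\beta>0$.
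The spins $S_1,\dots,S_N$ take values in a finite subset of $[-C,C]$, and $\Tr$ is the sum over all configurations.
An edge is a tuple $e=(i_1,\dots,i_p)$ with $1\le i_1<\dots<i_p\le N$, and we write $S_e=S_{i_1}\cdots S_{i_p}$.
For $\alpha,b\in(0,1]$, let
\begin{equation}
\epsilon=\sqrt{\frac{p!}{2\alpha N^{b(p-1)}}},
\qquad
v=\frac{p!}{2N^{p-1}} .
\end{equation}
Then $v\le\epsilon^2$, and the number of edges $M=\binom{N}{p}$ satisfies $Mv\le N/2$.
Dilution is described by variables $K_e\in\{0,1\}$ with
\begin{equation}
\Pr[K_e=1]=\alpha N^{(b-1)(p-1)}=v/\epsilon^2 , \label{dilution}
\end{equation}
so the mean connectivity is of order $\epsilon^{-2}$.

The diluted ferromagnet and spin glass of Ref.~\cite{OO} are
\begin{equation}
H_{\text{dMF,F}}=-\epsilon^2\sum_e K_eS_e,
\qquad
H_{\text{dMF,SG}}=-\epsilon\sum_e K_eJ_{d,e}S_e .
\end{equation}
All the random variables are independent.
Given $J>0$ and $J_0\ge0$, the common law of the $J_{d,e}$ is either (i) the Gaussian law $\mathcal{N}(J_0\epsilon,J^2)$, or (ii) a bounded discrete law with
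\begin{equation}
\E[J_{d,e}]=J_0\epsilon+\Ord(\epsilon^2),
\qquad
\E[J_{d,e}^2]=J^2+\Ord(\epsilon). \label{discrete}
\end{equation}
As in the proof in Ref.~\cite{OO}, the bound on $|J_{d,e}|$ in case (ii) is understood to be independent of $N$.

The corresponding mean-field models are
\begin{equation}
H_{\text{MF,F}}=-v\sum_e S_e,
\qquad
H_{\text{MF,SG}}=-\sqrt{v}\sum_e J_eS_e ,
\end{equation}
where the $J_e$ are independent with law $\mathcal{N}(J_0\sqrt{v},J^2)$.
For each of the four Hamiltonians, the quenched free energy and its thermodynamic limit are
\begin{equation}
f^{N}=-\frac{1}{N\beta}\E\bigl[\log\Tr e^{-\beta H}\bigr],
\qquad
f=\lim_{N\to\infty}f^N .
\end{equation}
Constants in $\Ord(\cdot)$ depend only on $\beta$, $p$, $C$, $J_0$, $J$ and, in case (ii), on the bound on $|J_{d,e}|$ and the constants in Eq.~(\ref{discrete}).
We prove Theorem 1 of Ref.~\cite{OO} in the following quantitative form.

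\begin{theorem}\label{main}
Suppose that $\alpha,b\in(0,1]$, which may depend on $N$, satisfy $\alpha N^{b(p-1)}\to\infty$, that is, $\epsilon\to0$.
Then, as $N\to\infty$,
\begin{align}
f^N_{\mathrm{dMF,F}}-f^N_{\mathrm{MF,F}}&=\Ord(\epsilon^2), \label{resultF}
\\
f^N_{\mathrm{dMF,SG}}-f^N_{\mathrm{MF,SG}}&=
\begin{cases}
\Ord(\epsilon^2)&\text{in case (i)},\\
\Ord(\epsilon)&\text{in case (ii)}.
\end{cases}
\end{align}
In particular,
\begin{equation}
f_{\mathrm{dMF,F}}=f_{\mathrm{MF,F}},
\qquad
f_{\mathrm{dMF,SG}}=f_{\mathrm{MF,SG}},
\end{equation}
where in each equality the existence of either limit implies that of the other.
\end{theorem}

\begin{remark}
Reference~\cite{OO} assumes that the limits exist, and its proof gives the error $\Ord(\epsilon)$ for the spin glass.
The estimates at finite $N$ do not need this assumption.
\end{remark}

\section{Proof of Theorem 1}
Each of the four Hamiltonians has the form $-\sum_eX_eS_e$, where the couplings $X_e$ are independent copies of a variable $X$.
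We treat the ferromagnet together with the spin glass by assigning to it the values $J_0=1$ and $J=0$.
Let $\delta=\epsilon$ for the spin glass in case (ii) and $\delta=\epsilon^2$ otherwise, and take $N$ so large that $\epsilon\le1$.
With $Q(s)=J_0s+J^2s^2/2$, both the diluted coupling and the mean-field coupling satisfy
\begin{equation}
\E[X]=vJ_0+\Ord(v\delta),
\qquad
\E[e^{sX}]=1+vQ(s)+\Ord(v\delta), \label{annealed}
\end{equation}
uniformly for $|s|\le4\beta C^p$.
This is checked in the two subsections below, and it is all that we use about their laws.

We first compute the effect of adding one edge $e$.
Let $\langle\cdots\rangle$ be the average under any fixed probability measure on the spin configurations, and put
\begin{equation}
\tau=\beta\bigl(S_e-\langle S_e\rangle\bigr),
\qquad
y=\langle e^{X\tau}\rangle,
\qquad
\kappa=\tfrac12 vJ^2\langle\tau^2\rangle .
\end{equation}
Since $\langle\tau\rangle=0$, we have $y\ge\langle1+X\tau\rangle=1$.
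Let $\tau'$ be an independent replica of $\tau$.
Then $|\tau+\tau'|\le4\beta C^p$ and $\langle\tau\tau'\rangle=0$, so Eq.~(\ref{annealed}) gives
\begin{align}
\E[y]&=\bigl\langle\E[e^{X\tau}]\bigr\rangle=1+\kappa+\Ord(v\delta), \label{one}
\\
\E[y^2]&=\bigl\langle\E[e^{X(\tau+\tau')}]\bigr\rangle=1+2\kappa+\Ord(v\delta). \label{two}
\end{align}
Hence $\E[(y-1)^2]=\Ord(v\delta)$, and Eqs.~(\ref{log}) and (\ref{one}) yield $\E[\log y]=\kappa+\Ord(v\delta)$.
Because $\log\langle e^{\beta XS_e}\rangle=\beta X\langle S_e\rangle+\log y$, we conclude that
\begin{equation}
\E\bigl[\log\langle e^{\beta XS_e}\rangle\bigr]=\beta vJ_0\langle S_e\rangle+\kappa+\Ord(v\delta). \label{edge}
\end{equation}
The error is uniform in $\langle\cdots\rangle$, and the two leading terms are the same for both couplings.

We now exchange the couplings.
Order the edges, and take the diluted couplings $X^{\mathrm{dMF}}_e$ independent of the mean-field couplings $X^{\mathrm{MF}}_e$.
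Let $Z_k$ be the partition function with diluted couplings on the first $k$ edges and mean-field couplings on the others.
Its logarithm is integrable because the couplings are.
Let $e$ be the $k$th edge, and let $\langle\cdots\rangle$ be the thermal average of this system with $e$ removed.
Then
\begin{equation}
\log Z_k-\log Z_{k-1}
=\log\bigl\langle e^{\beta X^{\mathrm{dMF}}_eS_e}\bigr\rangle
-\log\bigl\langle e^{\beta X^{\mathrm{MF}}_eS_e}\bigr\rangle .
\end{equation}
The average $\langle\cdots\rangle$ depends only on the couplings of the other edges.
Conditioning on them and applying Eq.~(\ref{edge}) to both terms, we find $\E[\log Z_k]-\E[\log Z_{k-1}]=\Ord(v\delta)$.
Summing over $k$ and using $Mv\le N/2$, we obtain
\begin{equation}
f^N_{\mathrm{MF}}-f^N_{\mathrm{dMF}}=\frac{\E[\log Z_M]-\E[\log Z_0]}{N\beta}=\Ord(\delta),
\end{equation}
as claimed.

It remains to check Eq.~(\ref{annealed}).
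For $X=\epsilon K_eJ_{d,e}$, Eq.~(\ref{dilution}) gives
\begin{equation}
\E[X]=\frac{v}{\epsilon}\,\E[J_{d,e}],
\qquad
\E[e^{sX}]=1+\frac{v}{\epsilon^2}\bigl(\E[e^{s\epsilon J_{d,e}}]-1\bigr). \label{thin}
\end{equation}
The condition on $\E[X]$ therefore follows directly from the assumed mean of $J_{d,e}$.

\subsection{Case where $J_{d,e}$ is bounded and discrete}
Since $sJ_{d,e}$ is bounded, Eq.~(\ref{discrete}) implies
\begin{equation}
\E[e^{s\epsilon J_{d,e}}]-1
=s\epsilon\,\E[J_{d,e}]+\tfrac12s^2\epsilon^2\,\E[J_{d,e}^2]+\Ord(\epsilon^3)
=\epsilon^2Q(s)+\Ord(\epsilon^3).
\end{equation}
By Eq.~(\ref{thin}), this is Eq.~(\ref{annealed}) with $\delta=\epsilon$.

\subsection{Case where $J_{d,e}$ is Gaussian, and the remaining models}
For $J_{d,e}$ with law $\mathcal{N}(J_0\epsilon,J^2)$,
\begin{equation}
\E[e^{s\epsilon J_{d,e}}]-1=e^{\epsilon^2Q(s)}-1=\epsilon^2Q(s)+\Ord(\epsilon^4),
\end{equation}
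which gives Eq.~(\ref{annealed}) with $\delta=\epsilon^2$.
The other three models are special cases of this calculation.
The choice $J_0=1$, $J=0$ makes $J_{d,e}=\epsilon$ and gives the diluted ferromagnet.
Replacing $\epsilon$ by $\sqrt{v}$ makes $K_e=1$ and gives the two mean-field models.
Their error in Eq.~(\ref{annealed}) is $\Ord(v^2)$, which is $\Ord(v\delta)$ because $v\le\epsilon^2\le\delta$.
Theorem~\ref{main} is proved. \qed

\section{Discussions}
We have reduced the free energy equivalence to the two moments (\ref{one}) and (\ref{two}).
Compared with Ref.~\cite{OO}, the proof dispenses with the interpolating pressure, integration by parts, the double series, the comparison of two thermal averages, and the Gaussian tail estimate.

With the Lindeberg proofs~\cite{Chatterjee,KM} it shares the exchange of couplings.
Those proofs are also short, and the gain over them lies in the tools required more than in length.
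The three derivatives of $\log Z$, their uniform bounds, and the Taylor formula for $\log Z$ are all replaced by Eq.~(\ref{log}).
The only function that we expand is the scalar exponential.
The simpler estimate is also more accurate.
In case (i), the third-order Lindeberg bound gives $\Ord(\epsilon)$, and that method reaches $\Ord(\epsilon^2)$ by going to a fourth derivative (compare Proposition 9 in the arXiv version of Ref.~\cite{CH}).
Here $\Ord(\epsilon^2)$ takes no additional work.
Compared with Ref.~\cite{SV}, two replicas take the place of an infinite series, and the spins need not be of Ising type.

Finally, the spins entered only through the bound $|S_e|\le C^p$.
Theorem~\ref{main} therefore holds, with the same proof, when $\Tr$ is integration against any nonzero finite measure on $[-C,C]^N$.
This covers bounded continuous spins and external fields.

\begin{thebibliography}{99}
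\bibitem{SK} D. Sherrington and S. Kirkpatrick, Phys. Rev. Lett. \textbf{35}, 1792 (1975).
\bibitem{VB} L. Viana and A. J. Bray, J. Phys. C \textbf{18}, 3037 (1985).
\bibitem{BG} A. Bovier and V. Gayrard, J. Stat. Phys. \textbf{72}, 643 (1993).
\bibitem{OO} M. Okuyama and M. Ohzeki, \textit{Free energy equivalence between mean-field models and nonsparsely diluted mean-field models}, arXiv preprint (June 2024).
\bibitem{GT} F. Guerra and F. L. Toninelli, \textit{The high temperature region of the Viana--Bray diluted spin glass model}, arXiv:cond-mat/0302401.
\bibitem{SG} L. De Sanctis and F. Guerra, \textit{Mean field dilute ferromagnet I. High temperature and zero temperature behavior}, arXiv:0801.4940.
\bibitem{Talagrand} M. Talagrand, Random Struct. Algorithms \textbf{21}, 197 (2002).
\bibitem{CH} P. Carmona and Y. Hu, \textit{Universality in Sherrington--Kirkpatrick's spin glass model}, arXiv:math/0403359.
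\bibitem{Chatterjee} S. Chatterjee, \textit{A simple invariance theorem}, arXiv:math/0508213.
\bibitem{Lindeberg} J. W. Lindeberg, Math. Z. \textbf{15}, 211 (1922).
\bibitem{KM} S. B. Korada and A. Montanari, \textit{Applications of Lindeberg principle in communications and statistical learning}, arXiv:1004.0557, Theorem 8.
\bibitem{MMP} E. Marinari, J.-C. Mourrat, and G. Parisi, \textit{The Edwards--Anderson model in large dimension}, arXiv:2612.39737, Proposition 6.1.
\bibitem{SV} S. Starr and B. Vermesi, \textit{Some observations for mean-field spin glass models}, arXiv:0707.0031, Proposition 1.2.
\bibitem{CSY} F. Comets, T. Shiga, and N. Yoshida, Bernoulli \textbf{9}, 705 (2003).
\end{thebibliography}

\end{document}
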